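# Free Recall in Higher-Order Neural Networks: Synchronous Operation Avoids the Spurious States

Claude

*Autonomous unpublished manuscript*

The outer-product algorithm of degree $d$ stores of the order of $n^d/\log n$ memories in $n$ neurons, but it also creates a much larger number of spurious attractors. In this paper it is shown that for $d\ge3$ the synchronous dynamics avoid them. Let each neuron misfire with an arbitrarily small fixed probability, and let the number $m$ of memories satisfy $n^{d-1/10}\le m=o(n^d)$. Started from a random state, the network wanders for a time $\exp\Theta((m/n)^{1/(d-1)})$ and then falls into a single stored memory. The smallest overlap for which a probe is promptly attracted to its own memory is also found, with the exact constant. The proof rests on the fact that, away from the memories, a synchronous step nearly preserves volume.

## 1. INTRODUCTION

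### 1.1. *Overview*

Venkatesh and Baldi (1991) proved that the outer-product algorithm of degree $d$ makes of the order of $n^d/\log n$ random memories into one-step attractors. Networks of this kind are now widely studied as dense associative memories (Krotov and Hopfield, 2016).

Two concerns in that paper go beyond the count of memories. One is that states which were never stored also become stable. The componentwise majority of three memories, for instance, gives a spurious attractor, and nonrigorous calculations predict a spin glass phase as well (Gardner, 1987). The other is the behaviour of the network over many synchronous steps, which is hard to analyse because every step uses the same weights.

Together these raise a basic question: where does a heavily loaded network go from a typical state? The usual expectation is that it is caught in a spurious attractor. Our principal result says otherwise:

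*For $d\ge3$, at loads up to and beyond $n^d/\log n$, and with any fixed positive rate of misfiring, a synchronous outer-product network started at random first settles in a stored memory (or its negative), with probability approaching one.*

Until it settles, about half of the neurons change state at every step. Thus a network whose probe is too weak does not return a spurious answer: it keeps moving. We also determine how weak the probe may be and how long the wandering lasts.

*Notation.* We write $\mathbb B=\{-1,1\}$, $U$ for the uniform measure on $\mathbb B^n$, $|\cdot|$ for Euclidean length, and $R(x,y)=\langle x,y\rangle/n$. The vectors $e_\nu$ are the coordinate vectors of $\mathbb R^m$, and $\Phi$ is the normal distribution function. Positive constants $c,C$ may depend on all fixed parameters and may change from line to line. The $O$ and $o$ terms are deterministic, and uniform in states and in the profiles defined later. "With high probability" refers to the choice of the memories.

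*Organization.* Section 2 describes the algorithm and earlier work, and Section 3 states the theorem. Section 4 classifies states by their overlaps with the memories. Section 5 proves the main inequality for one step. Section 6 treats strong probes, and Section 7 treats weak probes and random states. Technical lemmas are collected in the Appendix.

### 1.2. *Networks of Unreliable Neurons*

A zero-diagonal network of degree $d$ has a weight $w_{(i,I)}$ for each neuron $i$ and each $d$-element set $I\subseteq[n]\setminus\{i\}$. With $x_I=\prod_{j\in I}x_j$, its synchronous map $F$ is

$$F_i(x)=\operatorname{sgn}\sum_{I\not\ni i}w_{(i,I)}x_I,\qquad \operatorname{sgn}0=1 .$$

DEFINITION 1.1. In *synchronous operation with misfiring rate* $\eta\in(0,\frac12)$, the state $X_{t+1}$ is obtained from $F(X_t)$ by reversing each component independently with probability $\eta$. We write $P(x,y)$ for the transition probabilities and put $\lambda=1-2\eta$.

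DEFINITION 1.2. Fix $0<\varpi<\lambda^2$. The *settling time* is

$$T=\min\{t:\ |R(X_t,X_{t+1})|\ge\varpi\}.$$

A network resting at a fixed point has $R(X_t,X_{t+1})\approx\lambda^2$. As $\varpi$ may be arbitrarily small, $T$ detects even a slight tendency to come to rest. A similar stopping rule was used by Wu and Zhou (2024).

## 2. THE OUTER-PRODUCT ALGORITHM

### 2.1. *Known Results*

Let $u^1,\dots,u^m$ be independent and uniform in $\mathbb B^n$. The algorithm sets $w_{(i,I)}=\sum_\nu u_i^\nu u_I^\nu$.

Newman (1988) established energy barriers around the memories for $m$ a small multiple of $n^d$. Burshtein (1998) showed that, for probes with a fixed fraction of errors below one half, several steps remove the dependence of the capacity bounds on that fraction. These results concern neighbourhoods of the memories. Mimura *et al.* (2025) and Sumikawa and Kabashima (2026) derived mean-field equations for the dynamics by methods of statistical physics. Such equations describe a fixed number of steps as $n\to\infty$.

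The closest rigorous work concerns one signal hidden in a Gaussian tensor. Wu and Zhou (2024) showed that power iteration follows a noisy scalar recursion, analogous to the recursion $r\mapsto r^d$ below. Their conditioning method reaches polynomially many steps, and they note that longer times need new tools. Ben Arous *et al.* (2020) proved long escape times for reversible Langevin dynamics with Gibbs initial conditions. The chain studied here has no known invariant measure, has $m$ competing signals, and must be followed for a stretched exponential time.

That persistent motion could distinguish confusion from recall was proposed by Parisi (1986), who suggested asymmetric weights for the purpose. For $d=1$, symmetric weights force every orbit of $F$ into a cycle of length at most two (Goles and Olivos, 1980).

### 2.2. *The Critical Overlap*

Put $N=\binom{n-1}{d}$, $\sigma^2=m/N$, and $q_\nu(x)=R(u^\nu,x)$. Then $F(x)=\operatorname{sgn}z(x)$, where

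$$z(x)=\frac1\sigma\sum_\nu Y^\nu(x),\qquad Y_i^\nu(x)=\frac{u_i^\nu}{N}\sum_{I\not\ni i}u_I^\nu x_I=u_i^\nu q_\nu(x)^d+O(1/n).\tag{1}$$

The estimate compares sampling with and without replacement. For fixed $x$, each $z_i(x)$ has variance one. Define

$$\psi(v)=\eta+\lambda\Phi(v),\qquad \phi=2\psi-1,\qquad a=\phi'(0)=\lambda\sqrt{2/\pi}.$$

If the crosstalk were fresh Gaussian noise at every step, a small overlap $q$ would become $\phi(q^d/\sigma)\approx aq^d/\sigma$. This suggests the scales

$$q_*=(\sigma/a)^{1/(d-1)},\qquad \ell=nq_*^2=\Theta\big((m/n)^{1/(d-1)}\big).\tag{2}$$

In units of $q_*$ the suggested recursion is $r\mapsto r^d$.

## 3. SETTLING AND RECALL

### 3.1. *The Main Result*

A *probe of overlap* $q\in[0,1]$ is a state with independent components of means $qu_i^1$. For $q=0$ it is uniformly random.

THEOREM 3.1. *Fix $d\ge3$, $\eta\in(0,\frac12)$, $\varpi\in(0,\lambda^2)$ and $\varepsilon>0$, and let $n^{d-1/10}\le m=o(n^d)$. Let $X_0$ be a probe of overlap $q$ with $|q/q_*-1|\ge\varepsilon$. With probability approaching one, there are an index $\nu$ and a sign $\varsigma$ such that*

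$$F(X_t)\ \text{differs from}\ \varsigma u^\nu\ \text{in at most}\ C\sqrt\sigma\,n=o(n)\ \text{components for all}\ T<t\le e^{cn},\tag{3}$$

*and the following hold:*

1. *If $q\ge(1+\varepsilon)q_*$, then $\varsigma u^\nu=u^1$ and $T\le\log_d\log(1/\sigma)+C$.*

2. *If $q\le(1-\varepsilon)q_*$, then*
$$\Big(\frac12-\frac1{2d}-\varepsilon\Big)\ell\ \le\ \log T\ \le\ \Big(\frac12+\varepsilon\Big)\ell .$$

*Remark.* For even $d$ the sign is always $+1$. For odd $d$ the weights do not distinguish a memory from its negative.

The next two statements follow directly from the theorem and (2).

COROLLARY 3.2. *Let $m=\Theta(n^d/\log n)$ and let $X_0$ be uniformly random. With probability approaching one, the network first settles in a single memory in the sense of* (3), *and $\log T=\Theta(n/(\log n)^{1/(d-1)})$.*

COROLLARY 3.3. *Let $q\to0$ with $q^{2d-2}\ge n^{-1/20}$. Within the range of loads of the theorem,*

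$$C_n(q)=\frac2\pi\,\lambda^2\,q^{2d-2}\binom{n-1}{d}$$

*is the exact multiple-step capacity for a probe of overlap $q$. That is, with probability approaching one, the probe is attracted to its memory in $O(\log\log n)$ steps if $m\le(1-\varepsilon)C_n(q)$, and the network does not settle within $e^{nq^2/4}$ steps if $m\ge(1+\varepsilon)C_n(q)$.*

### 3.2. *Outline of the Proof*

We follow the distribution of the state, with the weights held fixed. The first task is to show that one step concentrates this distribution very little, apart from its effect on the overlaps with the memories. This requires only that a bounded number of states be examined at once, and for these the crosstalk can be replaced by Gaussian variables. The assumption $d\ge3$ ensures that correlated states rarely have a common successor.

Misfiring spreads the distribution out again, by hypercontractivity. The two effects combine into one inequality (Proposition 5.3) which can be iterated without limit.

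We then compare rates. Each memory that reaches overlap $q_*$ costs a factor of roughly $e^{-(1/2-1/2d)\ell}$ or less. A separate argument shows that one memory does reach it, at a rate of roughly $e^{-\ell/2}$ or more. Since $2(\frac12-\frac1{2d})>\frac12$, a single memory takes over before any mixture can form.

## 4. PROFILES

Put

$$\tau=q_*^4,\qquad \zeta=q_*^6,\qquad \rho_0=\sigma^{1/(2d)} .$$

The assumption on $m$ gives $n^{-1/40}\le q_*=o(\rho_0)$ and $\rho_0=o(1)$.

DEFINITION 4.1. The *profile* of $x$ is the vector in $\mathbb R^m$ whose $\nu$th coordinate is $q_\nu(x)$ if $|q_\nu(x)|>\zeta$, and zero otherwise. The *slice* $S_{\mathbf q}$ is the set of states with profile $\mathbf q$. The larger set $S^A_{\mathbf q}$ consists of the states whose profile agrees with $\mathbf q$ on $A\subseteq[m]$.

Call $A$ *small* if $|A|\le5\zeta^{-2}$. With high probability $|\langle u^\nu,u^{\nu'}\rangle|\le\sqrt n\log n$ for all $\nu\ne\nu'$, and we assume this from now on. The normalized Gram matrix of every small set is then within $\tau$ of the identity in operator norm. Hence every profile has $|\mathbf q|^2\le2$ and at most $2\zeta^{-2}$ nonzero coordinates. All profiles therefore belong to a deterministic list of size $\exp O(\zeta^{-2}\log n)=e^{o(n\tau)}$.

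For small $A$, let $\mathbf E_A$ denote expectation over the memories outside $A$, with those in $A$ fixed and nearly orthogonal as above. Suppose a nonnegative quantity is indexed by one or two profiles. By Markov's inequality, a bound on its $\mathbf E_A$-expectation holds with high probability for the quantity itself, for all indices at once, at the price of a factor $e^{n\tau}$. We use this repeatedly.

With a profile $\mathbf q$ we associate

$$s=\frac1\sigma\sum_\nu q_\nu^du^\nu,\qquad \mathbf q^+=\Big(\frac{aq_\nu^d}{\sigma}\Big)_\nu,\qquad \rho=\tau^{1/3}+|\mathbf q|+\frac{|\mathbf q|^d}{\sigma},$$

$$\omega_{\mathbf q}=2^{-n}e^{n|\mathbf q|^2/2},\qquad \Pi_{\mathbf q}(y)=\prod_i\psi(y_is_i).$$

Thus $\|s\|_\infty\le\rho$, and $\Pi_{\mathbf q}$ is the product measure with means $\phi(s_i)$. For a measure $\mu$ put

$$\|\mu\|_{\Pi,p}=\Big(\sum_x\mu(x)^p\,\Pi(x)^{1-p}\Big)^{1/p},\qquad \|\mu\|_{\mathbf q,p}=\Big(\sum_{x\in S_{\mathbf q}}\mu(x)^p\,\omega_{\mathbf q}^{1-p}\Big)^{1/p}.$$

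We call the latter the *slice norms* of $\mu$, and write $\chi=1-1/p$.

Let $h=\sum_\nu q_\nu u^\nu$ and $A\supseteq\operatorname{supp}\mathbf q$. On $S^A_{\mathbf q}$ we have $\langle h,x\rangle=n|\mathbf q|^2$, while $|h|^2\le n|\mathbf q|^2(1+\tau)$. Hoeffding's inequality gives $\omega_{\mathbf q}|S_{\mathbf q}^A|\le e^{n\tau}$. Consequently, for $1\le p'\le p$,

$$\|\mu\|_{\mathbf q,p'}\le e^{n\tau}\|\mu\|_{\mathbf q,p},\qquad \|U\|_{\mathbf q,p}\le e^{n\tau-n|\mathbf q|^2/2}.\tag{4}$$

Note that $\|\mu\|_{\mathbf q,1}=\mu(S_{\mathbf q})$.

LEMMA 4.2. *Let $\Pi$ be a product measure with mean vector $\bar y$.*

(a) *Suppose $\bar y_i=\sum_\nu c_\nu u_i^\nu+O(\rho^3)$, where $\mathbf c$ has small support, $\|\mathbf c\|_1=O(\rho)$ and $\tau^{1/3}\le\rho=o(1)$. Then for all $\mu$ and $\mathbf q'$,*

$$\|\mu\|_{\mathbf q',p}\le\exp\{-\tfrac12\chi n|\mathbf q'-\mathbf c|^2+Cn\rho^3\}\,\|\mu\|_{\Pi,p}.$$

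(b) *Suppose $|\bar y-\bar qu^\nu|\le|\bar q|\sqrt n/20$ with $q_*\le|\bar q|\le1$. If $|\mathbf q'-\bar qe_\nu|>|\bar q|/8$ and $A\supseteq\operatorname{supp}\mathbf q'\cup\{\nu\}$, then $\Pi(S^A_{\mathbf q'})\le e^{-cn\bar q^2}$.*

*Proof.* (a) Expanding $\log(1+y_i\bar y_i)$ to second order gives, on $S_{\mathbf q'}$,

$$\Pi(y)=\omega_{\mathbf q'}\exp\{-\tfrac n2|\mathbf q'-\mathbf c|^2+O(n\rho^3)\}.$$

Substitute this in the definition of the norms.

(b) Put $D=|\mathbf q'-\bar qe_\nu|$ and $v=\sum_{\nu'}q'_{\nu'}u^{\nu'}-\bar qu^\nu$. Then $|v|\le(1+\tau)D\sqrt n$, and on $S^A_{\mathbf q'}$ we have $\langle v,y-\bar qu^\nu\rangle=nD^2+O(n\tau)$. As $\tau=o(D^2)$ and $|\bar q|<8D$, it follows that $\langle v,y-\bar y\rangle\ge nD^2/2$ there. Apply Hoeffding's inequality. ■

Let $H(v)=\eta+\lambda\mathbf 1\{v\ge0\}$, so that $P(x,y)\le\prod_iH(y_iz_i(x))$.

LEMMA 4.3. *Fix $k$. Let $A\supseteq\operatorname{supp}\mathbf q$ be small, let $x^1,\dots,x^k\in S^A_{\mathbf q}$, and put $R_{bc}=R(x^b,x^c)$. For every $y$,*

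$$\mathbf E_A\prod_b\mathbf 1\{x^b\in S_{\mathbf q}\}P(x^b,y)\le2e^{n\tau}\,\mathbf E\prod_{b,i}H\big(y_i(s_i+G_i^b)+C\tau\big).\tag{5}$$

*Here $(G^1,\dots,G^k)$ is centred Gaussian with covariance $\Gamma\succeq I/n$, whose blocks are*

$$\Gamma_{bc}=R_{bc}^d\,I+\frac dnR_{bc}^{d-1}\,x^c(x^b)^{\mathsf T}+O(1/n)\tag{6}$$

*in operator norm. In particular, with $\alpha\sim\mathcal N(0,d/n)$,*

$$\mathbf E_A\,\mathbf 1\{x\in S_{\mathbf q}\}P(x,y)\le e^{Cn\tau}\,\mathbf E_\alpha\prod_i\psi\big(y_i(s_i+\alpha x_i)\big).\tag{7}$$

*Proof.* Let $Z(x)=\sigma^{-1}\sum_{\nu\notin A}Y^\nu(x)$. Since $|A|(n^{-1}+\zeta^d)/\sigma=O(\tau)$, Eq. (1) gives

$$z_i(x)=s_i+Z_i(x)+O(\tau)\qquad(x\in S^A_{\mathbf q}).\tag{8}$$

The covariance of $Z_i(x^b)$ and $Z_j(x^c)$ comes from the pairs of sets with $I\cup\{i\}=J\cup\{j\}$. It equals $R_{bc}^d+O(1/n)$ if $i=j$, and $x_i^cx_j^b\,(dR_{bc}^{d-1}/n+O(n^{-2}))$ otherwise. This is (6).

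Majorize $H$ by a function that is smooth on the scale $\tau$, and apply Lemma A.1. The logarithm of this function has the required derivative bounds because $H\ge\eta$. Finally, add independent $\mathcal N(0,1/n)$ noise to each Gaussian coordinate. This ensures $\Gamma\succeq I/n$, at the cost of a further shift by $\tau$ and a factor 2. We obtain (5).

For $k=1$ we have $I/2\preceq\Gamma\preceq(1+C/n)I+\frac dnxx^{\mathsf T}$. So (7) follows from Lemma A.2(a) and the uniform estimate

$$\mathbf E\,H(v+\sqrt{1+t}\,\xi+C\tau)\le e^{C(t+\tau)}\psi(v),\qquad \xi\sim\mathcal N(0,1),\ t\ge0.\quad■\tag{9}$$

LEMMA 4.4. *With high probability:*

(a) *Every state $x$ satisfies $\|z(x)-s\|_1\le Cn$, where $s$ belongs to the profile of $x$.*

(b) *With $w=q_*^{9/4}$, the states having more than $Cnw$ indices $i$ with $|z_i(x)|\le w$ have $U$-measure at most $e^{-nw}$.*

*Proof.* Use (8) with $A$ the support of the profile. For (a), Lemma A.1 gives $\mathbf E_A\mathbf 1\{x\in S_{\mathbf q}\}e^{\langle\theta,Z(x)\rangle}\le e^{Cn}$ for each $\theta\in\mathbb B^n$. Take a union bound over $x$, $\theta$ and $\mathbf q$.

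For (b), apply Lemma A.1 to bump functions of height one and width $O(w)$. The Gaussian covariance is at least $I/2$, so the exponential of the number of such indices has expectation at most $e^{Cnw}$ on $\{x\in S_{\mathbf q}\}$. Apply Markov's inequality. ■

## 5. ONE SYNCHRONOUS STEP

Call a profile *weak* if $\rho\le\sqrt{\rho_0}$. In this section $\mathbf q$ is weak and $A=\operatorname{supp}\mathbf q$. The *weight* of a pair $(x,y)$ with $x\in S_{\mathbf q}$ is $\omega_{\mathbf q}P(x,y)$.

Given $\delta$, $\delta'$ and $c$, call such a pair *balanced* if $|R(x,y)|\le\delta'$. Call it *regular* if it is balanced and

$$\sum_{x'}P(x',y)\le e^{-cn},$$

the sum being over $x'\in S_{\mathbf q}$ with $(x',y)$ balanced and $|R(x,x')|>\delta$.

LEMMA 5.1. *For each $\delta\in(0,1)$ there are $\delta'\in(0,\delta]$ and $c>0$ such that, with high probability, the pairs that are not regular have total weight at most $e^{-cn}$ for every weak $\mathbf q$. The pairs with $|R(x,y)|\ge\varpi$ also have exponentially small weight.*

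*Proof.* Removing $s$ from (7) costs a factor $e^{o(n)}$. Under the remaining law, $R(x,y)$ is exponentially concentrated at zero. This deals with unbalanced pairs and with the last assertion. By Markov's inequality it now suffices to show that

$$\mathbf E_A\sum_{x,x',y}\omega_{\mathbf q}P(x,y)P(x',y)\le e^{-cn},\tag{10}$$

where both pairs are balanced and $R=R(x,x')$ satisfies $|R|>\delta$.

Since $P(x',y)\le(1-\eta)^n$, counting the states $x'$ disposes of the range $|R|>1-\delta_1$ for some $\delta_1(\eta)>0$.

Suppose then that $\delta<|R|\le1-\delta_1$. Let $\Gamma^0$ be the $2\times2$ correlation matrix with off-diagonal entry $R^d$. Let $E$ be the projection onto the four-dimensional space $\operatorname{span}(x,x')^2$. By (6),

$$\Gamma\preceq\Gamma'=(1+C/n)\,\Gamma^0\otimes I+CE.$$

Each of the two matrices has $n-2$ eigenvalues within $O(1/n)$ of $1+R^d$, another $n-2$ within $O(1/n)$ of $1-R^d$, and four in $[1/n,C]$. By Lemma A.2(a), we may replace $\Gamma$ by $\Gamma'$ in (5) at a polynomial cost.

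Condition on the Gaussian component with covariance $CE$. The neurons are then independent. Divide them into two classes according to the sign of $x_ix_i'$. Neuron $i$ contributes the factor $e^{o(1)}\Xi(x_iy_iv)$, where $\Xi$ is as in Lemma A.3 and $v\in\mathbb R^2$ depends only on the class.

By balance, all but $2\delta'n$ neurons can be matched within their classes into pairs with opposite values of $x_iy_i$. Lemma A.3(a) therefore bounds the product by

$$e^{o(n)}\,4^{2\delta'n}\,4^{-n}\Big(1+\frac2\pi\arcsin|R|^d\Big)^n .$$

There are $2^n$ choices of $y$, and at most $2^ne^{-n\Delta(R)}$ choices of $x'$ for each $R$, with $\Delta$ as in Lemma A.3(b). As $d\ge3$, that lemma gives (10) once $\delta'$ is small. ■

The next lemma says that the regular transitions nearly preserve volume.

LEMMA 5.2. *Fix an integer $k\ge2$, and let $\Sigma(y)$ be the total weight of the regular pairs ending at $y$. If $\delta$ is small enough, then with high probability $\|\Sigma\|_{\Pi_{\mathbf q},k}\le e^{Cn\rho^3}$ for every weak $\mathbf q$.*

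*Proof.* Write $\Pi=\Pi_{\mathbf q}$. In this proof the constants $C$ do not depend on $\delta$.

Let $\Sigma_j(y)$ be the part of the expansion of $\Sigma(y)^j$ in which $|R_{bc}|\le\delta$ for all $b\ne c$. Since $\omega_{\mathbf q}e^{-cn}\le\Pi(y)$, regularity gives $\Sigma_{j+1}\ge\Sigma_j(\Sigma-j\Pi)$. Hence

$$(\Sigma/\Pi)^k\le(2k)^k+2^k\,\Sigma_k/\Pi^k.\tag{11}$$

Fix $y$ and $x^1,\dots,x^k\in S^A_{\mathbf q}$ such that the $R_{bc}$ with $b\neq c$, and all $\gamma_b=R(x^b,y)$, are at most $\delta$ in modulus. Put $\mathcal R=\sum_{b<c}R_{bc}^2$. By (6), and because $d\ge3$, we have $I/2\preceq\Gamma\preceq\Gamma'$, where $\Gamma'$ is block diagonal with blocks

$$\Gamma'_{bb}=(1+2\delta\mathcal R+C/n)I+\frac dnx^b(x^b)^{\mathsf T}+\frac{d\mathcal R}n\sum_{c\ne b}x^c(x^c)^{\mathsf T}.$$

Also $\operatorname{tr}(\Gamma'-\Gamma)\le C\delta n\mathcal R+C$. By Lemma A.2(a) and (9), the right side of (5) is at most

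$$e^{Cn\tau+C\delta n\mathcal R}\prod_b\mathbf E\prod_i\psi\Big(y_i\Big(s_i+\alpha x_i^b+\sum_{c\ne b}\beta_cx_i^c\Big)\Big),$$

with independent $\alpha\sim\mathcal N(0,d/n)$ and $\beta_c\sim\mathcal N(0,d\mathcal R/n)$.

We first remove the $\beta_c$. The function $g=\log\psi$ has bounded derivatives of orders one to three. The quantity $g'(\alpha y_ix_i^b)$ is an affine function of $y_ix_i^b$ with bounded coefficients. So at $\beta=0$ the logarithm of the inner product has $\beta_c$-derivative

$$O\big(n(|\gamma_c|+|R_{bc}|+\rho)\big)=O(\delta n).$$

Setting $\beta=0$ therefore costs at most a factor $\mathbf Ee^{C\delta n|\beta|+Cn|\beta|^2}\le Ce^{C\delta^2n\mathcal R}$.

Next we integrate over $\alpha$. We have $g'(0)=a$, $g''(0)=-a^2$, and $|\langle s,x^b\rangle|\le n\rho^2$. Hence

$$\frac1n\sum_i\big[g(y_is_i+\alpha y_ix_i^b)-g(y_is_i)\big]=a\alpha\gamma_b-\frac{a^2\alpha^2}2+O(|\alpha|\rho^2+\alpha^2\rho+|\alpha|^3).$$

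Use $a\alpha\gamma_b\le\vartheta\gamma_b^2/2+a^2\alpha^2/(2\vartheta)$ and $|\alpha|\rho^2\le\rho^3+\alpha^2\rho$. There are $\vartheta<1$ and $\alpha_0>0$, depending only on $d$ and $\eta$, such that for $|\alpha|\le\alpha_0$ the left side is at most

$$\vartheta\gamma_b^2/2+C\rho^3+\alpha^2/(4d).$$

The same bound holds for $|\alpha|>\alpha_0$ when $\delta$ is small. Indeed, $\psi(\alpha)\psi(-\alpha)\le\frac14$ shows that the left side never exceeds $C(\delta+\rho)$. As $\mathbf Ee^{n\alpha^2/(4d)}=\sqrt2$, we conclude that (5) is at most

$$\Pi(y)^k\exp\Big\{Cn\rho^3+\frac{\vartheta n}2\sum_b\gamma_b^2+C\delta n\mathcal R\Big\}.\tag{12}$$

Now sum (12) over $x^k,x^{k-1},\dots,x^1\in S^A_{\mathbf q}$ in turn, each with its factor

$$\omega_{\mathbf q}=2^{-n}e^{\langle h,x^b\rangle-n|\mathbf q|^2/2}.$$

Each sum has the form in Lemma A.2(b), with

$$Q=\frac\vartheta nyy^{\mathsf T}+\frac{2C\delta}n\sum_{c<b}x^c(x^c)^{\mathsf T}.$$

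For small $\delta$ we have $\operatorname{tr}Q\le(1+\vartheta)/2$. Also $h^{\mathsf T}Qh\le\langle h,y\rangle^2/n+n\rho^4$. Thus

$$\mathbf E_A\,\Sigma_k(y)/\Pi(y)^k\le\exp\{Cn\rho^3+C\langle h,y\rangle^2/n\}.$$

Under $\Pi$, the variable $\langle h,y\rangle$ has mean $O(n\rho^2)$ and is sub-Gaussian with variance parameter $|h|^2=o(n)$. The $\Pi$-average of the last bound is therefore at most $e^{Cn\rho^3}$. With (11) this proves the lemma. ■

PROPOSITION 5.3. *There is $\kappa=\kappa(\eta)\in(0,1)$ with the following property. Fix $p>1$ and put $p'=1+\kappa(p-1)$. With high probability, the transitions out of weak slices split into nonnegative kernels, $P=P'+P''$, such that $P'(x,y)=0$ when $|R(x,y)|\ge\varpi$, and every measure $\mu$ on a weak slice $S_{\mathbf q}$ satisfies*

$$\mu P''(\mathbb B^n)\le e^{-cn}\|\mu\|_{\mathbf q,p'},\tag{13}$$

$$\|\mu P'\|_{\Pi_{\mathbf q},p}\le e^{Cn\rho^3}\|\mu\|_{\mathbf q,p'},\tag{14}$$

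$$\|\mu P'\|_{\mathbf q',p}\le\exp\{-\tfrac12\chi n|\mathbf q'-\mathbf q^+|^2+Cn\rho^3\}\,\|\mu\|_{\mathbf q,p'}\quad\text{for all }\mathbf q'.\tag{15}$$

*Proof.* Factor $P=P_1P_2$. Here $P_1$ is the network with $\sqrt\lambda$ in place of $\lambda$, and $P_2$ reverses each component with probability $(1-\sqrt\lambda)/2$. The proofs of Lemmas 4.3, 5.1 and 5.2 apply to $P_1$ with $\tau$ and $\zeta$ unchanged. Let $\Pi_1$ be the corresponding product measure, so that $\Pi_1P_2=\Pi_{\mathbf q}$. Let $P_1'$ be $P_1$ restricted to its regular pairs.

Define $P'$ to be $P_1'P_2$ restricted to $|R(x,y)|<\varpi$. Lemma 5.1, applied to $P_1$ and to $P$, and Hölder's inequality give (13).

Write $\mu=f\omega_{\mathbf q}$. Then

$$\mu P_1'(y)\le\Big(\sum_xf(x)^{p'}\omega_{\mathbf q}P_1'(x,y)\Big)^{1/p'}\Sigma(y)^{1-1/p'}.$$

A second use of Hölder's inequality, with $1/p''=1/p'+(1-1/p')/k$, gives

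$$\|\mu P_1'\|_{\Pi_1,p''}\le\|\mu\|_{\mathbf q,p'}\,\|\Sigma\|_{\Pi_1,k}^{1-1/p'}\le e^{Cn\rho^3}\|\mu\|_{\mathbf q,p'}.$$

Let $\kappa_0=(1+\sqrt\lambda)/2$ and $\kappa=(1+\kappa_0)/2$. Choose $k$ so large that $p''\ge1+\kappa_0(p-1)$. Lemma A.4 gives (14), and Lemma 4.2(a) then gives (15). ■

*Remarks.* 1. We regard each step from a weak slice as being taken either by $P'$ or by $P''$. The network cannot settle on a step taken by $P'$.

2. Let $P^-$ be the network with $u^1$ omitted from the weights but kept in the profile. All of the above holds for $P^-$, with the same proofs. One includes the index 1 in $A$, omits its term from $s$, and sets $q_1^+=0$.

3. Rescale profiles by $\mathbf r=\mathbf q/q_*$, and put $I(\mathbf r,\mathbf r')=\frac12|\mathbf r'-\mathbf r^d|^2$, powers being taken coordinatewise. Fix $K$ and let $\mathbf r_0,\dots,\mathbf r_{K-1}$ be bounded. By (4) and (15), the part of $\mu$ that follows $\mathbf r_0,\dots,\mathbf r_K$ under $P'$ ends with mass and slice norm at most

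$$\|\mu\|_{\mathbf q_0,p}\,\exp\Big\{-\chi\ell\sum_{t<K}I(\mathbf r_t,\mathbf r_{t+1})+o(\ell)\Big\}.\tag{16}$$

4. Apply Lemma 4.2(a) to a probe with $q=O(q_*)$, and then (13) and (16). Apart from probability $o(1)$, the first $K$ steps are taken by $P'$, and the rescaled profile stays within any fixed distance of $(q/q_*)^{d^t}e_1$. The law at time $K$, restricted to this event, has slice norms at most $e^{o(\ell)}$.

## 6. ATTRACTION TO A SINGLE MEMORY

Call a nonzero profile *polarized along* $\nu$ if $|\mathbf q-q_\nu e_\nu|\le|q_\nu|/4$. In that case

$$|s_i-u_i^\nu q_\nu^d/\sigma|\le|q_\nu|^d/(64\sigma)\quad\text{for all }i.\tag{17}$$

Every profile within $|\bar q|/8$ of $\bar qe_\nu$, with $\bar q\neq0$, is polarized along $\nu$.

LEMMA 6.1. *With high probability the following holds. Let $X_0$ be any state whose profile is polarized along $\nu$ with $|\mathbf q|>\rho_0$, and let $\varsigma=\operatorname{sgn}q_\nu^d$. Then, with probability $1-o(1)$, $F(X_t)$ differs from $\varsigma u^\nu$ in at most $C\sqrt\sigma n$ components for all $t\le2e^{cn}$, and $R(X_1,X_2)\ge\varpi$.*

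*Proof.* By (17), $\varsigma u_i^\nu s_i\ge c\sigma^{-1/2}$. Lemma 4.4(a) now gives the assertion about $F(X_0)$. By Lemma 4.2(b), the profile of $X_1$ is within $\lambda/8$ of $\varsigma\lambda e_\nu$ except with exponentially small probability. The argument can therefore be repeated at each step. Finally, $R(X_1,X_2)\to\lambda^2$ in probability. ■

LEMMA 6.2. *Fix $p\ge2$. There is a constant $L\ge6$ such that the following holds with high probability. Let $\mu$ have mass at most one and be carried by polarized profiles with $\|\mathbf q\|_\infty\ge Lq_*$. Suppose that*

$$\|\mu\|_{\mathbf q,p}\le e^{n|\mathbf q|^2}\quad\text{whenever }|\mathbf q|\le\rho_0.\tag{18}$$

*Then, apart from mass $o(1)$, the chain reaches a profile of length greater than $\rho_0$ within $\log_d\log(1/\sigma)+C$ steps. This profile is polarized along the initial index, and its leading coordinate is positive if the initial one was. All steps except possibly the last are taken by $P'$.*

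*Proof.* Let $\mathbf q$ be such a profile, with $|\mathbf q|\le\rho_0$, and put $\bar q=\phi(q_\nu^d/\sigma)$. For large $n$,

$$|\bar q|\ge c\min\{1,|q_\nu|^d/\sigma\}\ge cL^2|\mathbf q|.$$

Suppose $|\mathbf q'-\bar qe_\nu|>|\bar q|/8$. Apply (7) with $A=\operatorname{supp}\mathbf q\cup\operatorname{supp}\mathbf q'$, and average its right side over all $x\in\mathbb B^n$. Given $\alpha$, the result is a product measure with means

$$\tfrac12[\phi(s_i+\alpha)+\phi(s_i-\alpha)].$$

By (17) and the concavity of $\phi$ on $[0,\infty)$, these are within $|\bar q|/64+|\alpha|$ of $\bar qu_i^\nu$. Use Lemma 4.2(b) when $|\alpha|\le|\bar q|/40$, and the Gaussian tail otherwise. With high probability,

$$\omega_{\mathbf q}\sum_{x\in S_{\mathbf q}}P(x,S_{\mathbf q'})\le\exp\{n|\mathbf q|^2/2+Cn\tau-cn\bar q^2\}.$$

By Hölder's inequality and (18), all these transitions together carry $\mu$-mass at most $e^{-\ell}$ if $L$ is large. Discard them. Discard also the $P''$ steps from weak slices, which have exponentially small mass by (13).

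Each remaining transition leads to a profile $\mathbf q'$ within $|\bar q|/8$ of $\bar qe_\nu$. If $|\mathbf q'|\le\rho_0$, then the source profile has $\rho\le C|\mathbf q'|$ and so is weak. It also has $|\mathbf q|\le|\mathbf q'|/2$. Hence (15) reproduces (18) at $\mathbf q'$, and we may iterate.

Until the last step, the rescaled leading coordinate satisfies $|r'|\ge c|r|^d$. For large $L$ this gives the bound on the number of steps. ■

*Proof of Theorem 3.1* $(q\ge(1+\varepsilon)q_*)$. By passing to subsequences, assume that $q/q_*$ is bounded or tends to infinity.

In the first case, Remark 4 of Section 5 produces the hypotheses of Lemma 6.2 after a bounded number of steps. In the second case they hold at once. Indeed, by Lemma 4.2(b) we may assume that the initial profile is within $q/8$ of $qe_1$. If $q\le2\rho_0$, Lemma 4.2(a) bounds the slice norms by $e^{Cnq^3}$; otherwise (18) is trivial.

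Let $t_1$ be the first time at which the profile has length greater than $\rho_0$. Lemma 6.2 gives $T\ge t_1-1$ and bounds $t_1$. Lemma 6.1 gives $T\le t_1+1$ and (3). ■

## 7. THE WANDERING PHASE

So far we have bounded the probabilities of rare transitions only from above. We now need a lower bound. Let $\mathcal Z$ be the set of states whose profile has length at most $q_*^{7/5}$.

LEMMA 7.1. *Fix $K\ge1$ and $\delta\in(0,\frac12)$. With high probability, the chain started from $U$ satisfies*

$$\mathbf P\{X_0,\dots,X_{K-1}\in\mathcal Z,\ q_1(X_K)\ge(1+\delta)q_*\}\ge\exp\{-\tfrac12(1+\delta)^2\ell-o(\ell)\}.$$

*Proof.* We work first with the chain $P^-$, which is independent of $u^1$. Slice norms in this proof have $p=2$.

*Step 1: forgetting.* Let $w$ be $\tau^{1/3}$ or $q_*$. Suppose $\mu$ has slice norms at most $M$. Suppose also that it is carried by profiles with $|q_1|\le C_1w$ whose other coordinates have total length at most $C_1w^{3/2}$. For these profiles $\rho=O(w)$ and $|\mathbf q^+|\le w^{3/2}$.

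Induction with (13) and (15) gives a constant $C_2=C_2(C_1,K)$ with the following property. For $1\le t\le K$, the measure $\mu(P^-)^t$ is the sum of:

- a measure of mass at most $Me^{-C_1nw^3}$;
- a measure carried by $|\mathbf q|\le C_2w^{3/2}$, with slice norms at most $Me^{C_2nw^3}$.

*Step 2: typical paths.* Let $\mu_t=U(P^-)^t$. By (4) and Step 1 with $w=\tau^{1/3}$, every set $E$ satisfies $\mu_t(E)\le o(1)+e^{Cn\tau}U(E)^{1/2}$. Using also Lemma 4.4(b), we see that with probability $1-o(1)$ each state $x_t$ of the path, $t\le K$, has these properties:

(i) $\mu_t(x_t)\le e^{Cn\tau}2^{-n}$;

(ii) its profile, without the first coordinate, has length at most $C\sqrt\tau$;

(iii) at most $Cnq_*^{9/4}$ of its fields in the network $P^-$ have modulus at most $q_*^{9/4}$.

Let $\mathbb Q$ be the path law restricted to such paths. It does not depend on $u^1$.

*Step 3: decorrelation.* We claim that for a large constant $C_3$, with high probability,

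$$\mathbb Q\{|R(x_j,x_K)|>C_3\sqrt{q_*}\}\le1/(4K)\quad\text{for each }j<K.$$

Suppose this fails for some $j$. Apply Lemma A.6, with $q=q_*$, to the restriction of $\mathbb Q$ to that event, and recall that $\sqrt\tau=q_*^2$. For all but an $o(1)$ fraction of the choices of $u^1$, the paths with

$$|q_1(x_j)-q_*|\le Cq_*^2,\qquad |q_1(x_K)|\ge\tfrac12C_3q_*^{3/2}$$

have $\mathbb Q$-mass at least $e^{-\ell/2-Cnq_*^3}$. Here $C$ does not depend on $C_3$.

By (i) and (4), the $j$th marginal of $\mathbb Q$, restricted by the first condition, has slice norms at most $e^{-\ell/2+Cnq_*^3}$. Step 1 with $w=q_*$ and $C_1>2C$ now gives a contradiction once $C_3>2C_2$. This proves the claim.

*Step 4: restoring the memory.* Apply Lemma A.6 to the remaining paths, with $j=K$ and $q=(1+\delta)q_*+q_*^{3/2}$. We obtain paths of total mass at least $\exp\{-\frac12(1+\delta)^2\ell-o(\ell)\}$ on which

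$$q_1(x_K)\ge(1+\delta)q_*,\qquad |q_1(x_t)|\le Cq_*^{3/2}\quad(t<K).$$

By (ii), these states $x_t$ lie in $\mathcal Z$. By (1), restoring $u^1$ to the weights changes each of their fields by $O(q_*^{5/2})$. By (iii), it changes only $o(\ell)$ components of $F(x_t)$. Each of these paths therefore has probability under $P$ at least $\eta^{o(\ell)}$ times its probability under $P^-$. ■

We next introduce a function that plays the role of the quasipotential of Freidlin and Wentzell (1984). Put

$$v(r)=\frac{w^2}2-\frac{w^{2d}}{2d},\quad w=\min\{|r|,1\},\qquad V(\mathbf r)=\sum_\nu v(r_\nu).$$

Then $v(1)=\frac12-\frac1{2d}\ge\frac13$ and $v(r)\ge w^2/3$. Moreover,

$$V(\mathbf r')\le V(\mathbf r)+I(\mathbf r,\mathbf r'),\qquad V(\mathbf r)-V(\mathbf r^d)\ge\tfrac12\sum_\nu r_\nu^2(1-|r_\nu|)_+^2.\tag{19}$$

By monotonicity, the first inequality need only be checked in one coordinate with $0\le r\le r'\le1$. There it is the weighted arithmetic–geometric mean inequality

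$$r'r^d\le\tfrac1{2d}(r')^{2d}+\tfrac12r^2+\big(\tfrac12-\tfrac1{2d}\big)r^{2d}.$$

The second follows by integrating $v'(t)\ge t(1-t)$ over $[r^2,r]$.

Assume, as we may, that $\varepsilon\le1/50$, and take $p=4/\varepsilon$. Let

$$\mathcal D=\{\mathbf r:\ V(\mathbf r)\le0.6,\ \|\mathbf r\|_\infty\le L\}.$$

If $V(\mathbf r)\le0.6$, then all coordinates but the largest have $v\le0.3$. Their moduli are therefore bounded away from 1, and their squares sum to at most $1.8$. In particular, $\mathcal D$ is bounded. The *killed chain* moves by $P'$, and dies on taking a $P''$ step or on leaving $\mathcal D$.

LEMMA 7.2. *There is $K$ such that, for any prescribed $o(\cdot)$ terms, the following holds with high probability. Let $\mu$ be a probability measure on a slice $\mathbf r\in\mathcal D$ with slice norm at most $e^{o(\ell)}$. The killed chain started from $\mu$ dies within $K$ steps with probability at least*

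(a) *$e^{-\varepsilon\ell/2}$, if $\|\mathbf r\|_\infty\ge1-o(1)$;*

(b) *$e^{-(1+\varepsilon)\ell/2}$, if $|\mathbf r|=o(1)$.*

*Proof.* Fix a small $\delta>0$. Let $B$ consist of the states outside $\mathcal D$ and those from which death occurs within $\lceil L/\delta\rceil$ steps with probability at least $\frac12$. Since the killed kernel is dominated by $P$, it suffices to bound $\mu P^t(B)$ from below for some bounded $t$.

If $\|\mathbf r\|_\infty\ge1+\delta$, a step with $I\le\delta^2/2$ increases $\|\mathbf r\|_\infty$ by at least $\delta$. A surviving path must therefore contain a step with $I>\delta^2/2$. By (16), every measure $\mu'$ satisfies

$$\mu'(S_{\mathbf q}\setminus B)\le e^{-\delta^2\ell/4}\|\mu'\|_{\mathbf q,p}\qquad\text{if }\|\mathbf q\|_\infty\ge(1+\delta)q_*.\tag{20}$$

(a) Let $r_\nu$ be the coordinate of largest modulus, and let $\varsigma=\operatorname{sgn}r_\nu^d$. Let the kernel $J$ reset each component independently to $\varsigma u_i^\nu$ with probability $\beta=3\delta q_*$. By (14) and Jensen's inequality,

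$$\|\mu P'J\|_{\Pi_{\mathbf q}J,\,p}\le e^{o(\ell)}.$$

Lemma 4.2(a) applies to $\Pi_{\mathbf q}J$ with $\mathbf c=(1-\beta)\mathbf q^++\beta\varsigma e_\nu$, and $|c_\nu|\ge(1+2\delta)q_*$. Together with (13) and (20), it gives $\mu PJ(B)=1-o(1)$.

The relative entropy of $\mu PJ$ with respect to $\mu P$ is at most $n\beta^2/(\eta(1-\eta))$. Hence $\mu P(B)\ge e^{-C\delta^2\ell}$, with $C$ depending only on $\eta$. This suffices for small $\delta$.

(b) Let $\mathcal C=\{x:q_1(x)\ge(1+\delta)q_*\}$ and $b=(1+\delta)^2/2$. By Hoeffding's inequality, (4) and (20),

$$U(\mathcal C)\le e^{-b\ell},\qquad U(\mathcal C\setminus B)\le e^{-(b+\delta^2/5)\ell}.\tag{21}$$

Let $p_j=1+\kappa^{-j}$. Let $Q_j$ be the kernel $P'$ of Proposition 5.3 for the exponent $p_j$, restricted to starting points in $\mathcal Z$. Put $Q=Q_1\cdots Q_k$.

On $\mathcal Z$ we have $n|\mathbf q^+|\le nq_*^{11/5}=o(\ell)$, so $n|\mathbf q'-\mathbf q^+|^2=n|\mathbf q'|^2+o(\ell)$ for every $\mathbf q'$. Thus (15) gives

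$$\|\mu'Q_j\|_{U,p_j}\le e^{o(\ell)}\|\mu'\|_{U,p_{j-1}}.$$

By iteration and duality, every set $E$ satisfies

$$\|Q\mathbf 1_E\|_{L^2(U)}\le e^{o(\ell)}\,U(E)^{1-1/p_k}.\tag{22}$$

By Lemma 7.1 and (13), $UQ(\mathcal C)\ge e^{-b\ell-o(\ell)}$. For large $k$, (21) and (22) show that $UQ(\mathcal C\setminus B)$ is negligible in comparison. So $g=Q\mathbf 1_{\mathcal C\cap B}$ satisfies

$$\|g\|_1\ge e^{-b\ell-o(\ell)},\qquad \|g\|_2\le e^{b\ell/p_k+o(\ell)}\|g\|_1.$$

Now apply (13) and (14) to the network $P_1$, with exponent 4. They show that $\mu P_1$ dominates a measure $fU$ of mass $1-o(1)$ with $\|fU\|_{\Pi_1,4}\le e^{o(\ell)}$. As $\|s\|_\infty=o(q_*)$, the Cauchy–Schwarz inequality gives

$$\|f\|_2\le\|fU\|_{\Pi_1,4}\,(1+3\|s\|_\infty^2)^{n/4}\le e^{o(\ell)}.$$

By Lemma A.5,

$$\mu P^{k+1}(B)\ge\mathbf E_U[f\cdot P_2g]\ge\exp\{-(b+C/p_k+o(1))\ell\},$$

where $C$ depends only on $\eta$. Take $\delta$ small, and then $k$ large. ■

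*Proof of Theorem 3.1* $(q\le(1-\varepsilon)q_*)$. By Remark 4 of Section 5, we may take a bounded number of $P'$ steps and discard mass $o(1)$ to reach a measure $\mu_0$ that is carried by $V\le0.01$ and has slice norms at most $e^{o(\ell)}$.

*A maximum principle.* Let $\mathcal G(x)$ be the expected number of visits to $x$ by the killed chain started from $\mu_0$. It is finite, since each step is fatal with probability at least $\eta^n$. It satisfies $\mathcal G\le\mu_0+\mathcal GP'$. On the slices charged by $\mathcal G$, define

$$M(\mathbf r)=\ell^{-1}\log\mathcal G(S_{\mathbf q}),\qquad \Lambda(\mathbf r)=\ell^{-1}\log\|\mathcal G\|_{\mathbf q,p}.$$

Put $\chi'=1-2/p$ and $\Lambda^*=\max(\Lambda+\chi'V)$. By (4), $M\le\Lambda+o(1)$.

Since $p'<p$, interpolation gives $\|\cdot\|_{\mathbf q,p'}\le\|\cdot\|_{\mathbf q,p}^\theta\|\cdot\|_{\mathbf q,1}^{1-\theta}$ with a constant $\theta<1$. Hence (15) yields, for every $\mathbf r'$,

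$$\ell^{-1}\log\|\mathcal GP'\|_{\mathbf q',p}\le\max_{\mathbf r}\big[\theta\Lambda(\mathbf r)+(1-\theta)M(\mathbf r)-\chi I(\mathbf r,\mathbf r')\big]+o(1).\tag{23}$$

In particular, by (19),

$$\|\mathcal GP'\|_{\mathbf q',p}\le\exp\{\ell(\Lambda^*-\chi'V(\mathbf r')+o(1))\}.\tag{24}$$

Let $\mathbf r'$ attain $\Lambda^*$. If $\mu_0$ supplies at least half of the slice norm there, then $\Lambda^*\le0.01+o(1)$. Otherwise, (23) gives an $\mathbf r$ for which, writing $I=I(\mathbf r,\mathbf r')$,

$$\begin{aligned}\Lambda^*\le{}&[\Lambda(\mathbf r)+\chi'V(\mathbf r)]-(1-\theta)[\Lambda(\mathbf r)-M(\mathbf r)]\\&-I/p-\chi'[V(\mathbf r)+I-V(\mathbf r')]+o(1).\end{aligned}$$

The first bracket is at most $\Lambda^*$, and each subtracted term is at least $-o(1)$. All three subtracted terms are therefore $o(1)$, and

$$\Lambda(\mathbf r)=M(\mathbf r)+o(1),\qquad \Lambda^*\le M(\mathbf r)+V(\mathbf r)+o(1).\tag{25}$$

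As $V$ is Lipschitz on bounded sets, we also have $V(\mathbf r)-V(\mathbf r^d)=o(1)$. By (19), there are only two possibilities:

$$|\mathbf r|=o(1),\qquad\text{or}\qquad \|\mathbf r\|_\infty\ge1-o(1)\ \text{ and }\ V(\mathbf r)=v(1)+o(1).\tag{26}$$

*Upper bound and recall.* By (25), the normalized restriction of $\mathcal G$ to this slice has slice norm at most $e^{o(\ell)}$, so Lemma 7.2 applies to it. At most $K$ visits can occur within $K$ steps of death. Hence $\mathcal G(S_{\mathbf q})$ times the probability in that lemma is at most $K$.

This gives $M(\mathbf r)\le(1+\varepsilon)/2+o(1)$ in the first case of (26), and $M(\mathbf r)\le\varepsilon/2+o(1)$ in the second. In every case,

$$\Lambda^*\le(1+\varepsilon)/2+o(1).$$

The expected lifetime $\mathcal G(\mathbb B^n)$ is thus at most $e^{(1+\varepsilon)\ell/2+o(\ell)}$.

By (13), death by a $P''$ step has probability $o(1)$, since $\ell=o(n)$. By (24), so does death at a profile with $V>0.6$, since $0.6\chi'>0.59$. Every other death occurs at a profile with $V\le0.6$ and $\|\mathbf r\|_\infty>L\ge6$. Such a profile is polarized. By (24), the law of the state at that moment has slice norms at most $e^\ell$, so (18) holds.

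Continue the chain from that moment with Lemmas 6.2 and 6.1, as at the end of Section 6. This gives (3). Markov's inequality for the lifetime gives $\log T\le(\frac12+\varepsilon)\ell$.

*Lower bound.* Repeat the maximum principle with the smaller domain $\{V\le v(1)-\varepsilon/4\}$, counting visits only before the time

$$t_0=\big\lceil e^{(v(1)-3\varepsilon/4)\ell}\big\rceil.$$

The second case of (26) cannot occur, and $M\le\ell^{-1}\log t_0$. Hence $\Lambda^*\le v(1)-3\varepsilon/4+o(1)$. Outside the smaller domain, $\chi'V\ge v(1)-\varepsilon/2$. By (13) and (24), the chain dies before $t_0$ with probability $o(1)$. Otherwise its first $t_0$ steps are taken by $P'$, so $T\ge t_0$. ■

## 8. CONCLUSIONS

For $d\ge3$, a heavily loaded outer-product network in noisy synchronous operation has two behaviours. A probe with overlap above $q_*$ is quickly attracted to its memory. A weaker probe, or a random state, wanders for a long time and then falls into some single memory. In neither case does the network first settle in a spurious state.

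The theorem asserts recall up to $o(n)$ components and requires $\eta>0$. We have no corresponding result for the noiseless map $F$. The case $d=2$ is also open: the analogue of Lemma A.3(b) fails there because $2/\pi>1/2$. Lighter loads, and the exact value of $\ell^{-1}\log T$ between $\frac12-\frac1{2d}$ and $\frac12$, remain to be determined.

## APPENDIX A: COMPARISON AND SMOOTHING INEQUALITIES

Lemma A.1 is a multiplicative form of Lindeberg's replacement argument (cf. Chatterjee, 2006). Lemma A.2 collects standard facts. Lemmas A.4 and A.5 are consequences of known hypercontractive inequalities.

LEMMA A.1. *Fix $k$, states $x^1,\dots,x^k$, and $A\subseteq[m]$. Let $Z\in\mathbb R^{kn}$ have blocks $\sigma^{-1}\sum_{\nu\notin A}Y^\nu(x^b)$, and let $G$ be centred Gaussian with the same covariance. Let $\mathcal E$ be the event that $|q_\nu(x^b)|\le\zeta$ for all $b$ and all $\nu\notin A$. If $|g_j^{(i)}|\le C\tau^{-i}$ for $i=1,2,3$, then*

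$$\mathbf E\Big[\mathbf 1_{\mathcal E}\exp\sum_jg_j(Z_j)\Big]\le e^{n\tau}\,\mathbf E\exp\sum_jg_j(G_j).$$

*Proof.* By Newton's identities, the elementary symmetric function of degree $d$ in $n-1$ signs with sum $S$ is a combination of terms $S^jn^l$ with $j+2l\le d$. For a memory $u$, the sum in (1) is this polynomial evaluated at $\langle u,x\rangle-u_ix_i$. Hence $Y(x)=\kappa_1u+\kappa_2x$, where, with $t=|R(u,x)|+n^{-1/2}$,

$$|\kappa_1|\le Ct^d,\qquad |\kappa_2|\le Ct^{d-1}/n.$$

Let $W$ be the contribution of one memory $u$ to $Z$, and let $W'$ be Gaussian with the same covariance. Both are centred. Fix $z\in\mathbb R^{kn}$ and expand

$$D(w)=\sum_j[g_j(z_j+w_j)-g_j(z_j)]=\langle\theta,w\rangle+D_2(w)+D_3(w),$$

where $D_2$ is the quadratic term. Both $D_2$ and $D_2+D_3$ are $O(|w|^2/\tau^2)$, and $D_3=O(|w|^3/\tau^3)$.

Let $\theta^b$ be the blocks of $\theta$. The variable

$$\xi=1+n^{-1/2}\sum_b\big(|\langle u,x^b\rangle|+\tau|\langle u,\theta^b\rangle|\big)$$

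satisfies $\mathbf Ee^{c\xi^2}\le C$. With $\beta=\tau^{-1}\sqrt{n/m}=o(1)$, the bounds on $\kappa_1$ and $\kappa_2$ give

$$|\langle\theta,W\rangle|+|W|/\tau\le C\beta\xi^{d+1}.$$

On the event $\mathcal E_u$ that all $|R(u,x^b)|\le\zeta$, they also give

$$|D(W)|\le C\zeta^{d-1}\xi^2/(\sigma\tau)=o(1)\,\xi^2.$$

Put $v=\mathbf E[D_2(W)+\frac12\langle\theta,W\rangle^2]=O(\beta^2)$. This depends only on the covariance of $W$. Since $1+D+D^2/2\ge0$ and $e^D\le1+D+D^2/2+|D|^3e^{|D|}$,

$$\mathbf E[\mathbf 1_{\mathcal E_u}e^{D(W)}]\le1+v+C\beta^3.$$

On the other hand, $e^D\ge1+D+D^2/2+D^3/6$. Gaussian moments are controlled by second moments, so $\mathbf Ee^{D(W')}\ge1+v-C\beta^3$.

These bounds are uniform in $z$. Replacing the memories one at a time therefore costs a factor $e^{Cm\beta^3}$, and $m\beta^3\le n^{0.35}=o(n\tau)$. ■

LEMMA A.2. (a) *If $0\prec\Gamma\preceq\Gamma'$, the density of $\mathcal N(0,\Gamma)$ is at most $(\det\Gamma'/\det\Gamma)^{1/2}$ times that of $\mathcal N(0,\Gamma')$. If $\Gamma\succeq I/2$, this factor is at most $e^{\operatorname{tr}(\Gamma'-\Gamma)}$.*

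(b) *If $Q\succeq0$ and $\operatorname{tr}Q\le t<1$, then*

$$\mathbf E_U\,e^{\langle h,x\rangle+x^{\mathsf T}Qx/2}\le(1-t)^{-1/2}\exp\Big\{\frac{|h|^2}2+\frac{h^{\mathsf T}Qh}{2(1-t)}\Big\}.$$

*Proof.* Part (a) follows from the density formula and the concavity of $\log\det$. For (b), write $e^{x^{\mathsf T}Qx/2}=\mathbf Ee^{\langle Q^{1/2}\xi,x\rangle}$ with $\xi$ standard Gaussian. Use $\cosh v\le e^{v^2/2}$, and integrate over $\xi$. ■

LEMMA A.3. (a) *Let $\xi_1,\xi_2$ be jointly Gaussian standard variables with correlation $\varrho$, and let $\Xi(v)=\mathbf E\,H(v_1+\xi_1)H(v_2+\xi_2)$. Then*

$$16\,\Xi(v)\,\Xi(-v)\le\Big(1+\frac2\pi\arcsin|\varrho|\Big)^2.$$

(b) *Let $\Delta(R)=\frac{1+R}2\log(1+R)+\frac{1-R}2\log(1-R)$. For $0<R<1$,*

$$1+\frac2\pi\arcsin R^3<e^{\Delta(R)}.$$

*Proof.* (a) Let $e$ and $g$ be the expected sum and product of the signs of $v_1+\xi_1$ and $v_2+\xi_2$. The left side equals

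$$(1+\lambda^2g)^2-\lambda^2e^2\le(1-\lambda^2)+\lambda^2[(1+g)^2-e^2].$$

It therefore suffices to treat $\lambda=1$. Then $\Xi$ is the Gaussian measure of a translated quadrant, which is log-concave in $v$ (Prékopa, 1973). Hence $\Xi(v)\Xi(-v)\le\Xi(0)^2$, and $4\Xi(0)=1+\frac2\pi\arcsin\varrho$.

(b) For $R\le0.9$, convexity gives $\frac2\pi\arcsin R^3\le0.72R^3$. The power series of $\Delta$ has nonnegative coefficients, and gives

$$e^{\Delta(R)}-1\ge R^2/2+5R^4/24\ge0.74R^3.$$

For $w=1-R\le0.1$ we have $\arccos R^3\ge\sqrt{2(1-R^3)}\ge2.32\sqrt w$. The left side is then at most $2e^{-0.73\sqrt w}$, whereas

$$\log2-\Delta(R)\le\tfrac w2\log(2e/w)\le0.64\sqrt w.\quad■$$

LEMMA A.4. *Let $P_2$ reverse each component independently with probability $1-\kappa_0\in(0,\frac12)$. Let $\Pi$ be a product measure with means in $[-\frac12,\frac12]$. Then for $p>1$,*

$$\|\mu P_2\|_{\Pi P_2,\,p}\le\|\mu\|_{\Pi,\,1+\kappa_0(p-1)}.$$

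*Proof.* In each coordinate, every transition probability is at least $1-\kappa_0$. So $P_2$ factors into a Markov kernel carrying $\Pi$ to $\Pi P_2$, followed by the kernel that resamples each coordinate from $\Pi P_2$ with probability $1-\kappa_0$.

The first factor does not increase the norm, by Jensen's inequality. The second is the resampling semigroup at time $t=\log(1/\kappa_0)$. On a two-point space with smaller atom $\alpha$, this semigroup has logarithmic Sobolev constant

$$\frac{1-2\alpha}{\log(1/\alpha-1)}$$

(Diaconis and Saloff-Coste, 1996). This is at least $\frac14$ when $\alpha\ge\frac14$, and the bound tensorizes. By the theorem of Gross (1975), the semigroup is then a contraction from $L^r$ to $L^p$ whenever $p-1\le e^t(r-1)$. ■

LEMMA A.5. *Let $P_2$ reverse each component independently with probability $(1-\varrho)/2$, where $0<\varrho<1$. If $f,g\ge0$ satisfy $\|f\|_2\le M\|f\|_1$ and $\|g\|_2\le M\|g\|_1$ under $U$, then*

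$$\mathbf E_U[f\cdot P_2g]\ge\tfrac14(4M^2)^{-2/(1-\varrho)}\|f\|_1\|g\|_1.$$

*Proof.* By the Paley–Zygmund inequality, each function is at least half its mean on a set of measure at least $1/(4M^2)$. Mossel *et al.* (2006) proved that any two sets $E,E'$ of measure at least $\beta$ satisfy $\mathbf E_U[\mathbf 1_E\cdot P_2\mathbf 1_{E'}]\ge\beta^{2/(1-\varrho)}$. ■

LEMMA A.6. *Fix $K$, $j\le K$, and $c_0,C_0>0$. Let $\mathbb Q$ be a measure of mass at least $c_0$ on sequences of states $(x_0,\dots,x_K)$, whose $j$th marginal is at most $e^{C_0n\tau}U$. Let $0\le q\le2q_*$. For all but an $o(1)$ fraction of $u\in\mathbb B^n$,*

$$\mathbb Q\big\{|R(u,x_t)-qR(x_j,x_t)|\le C\sqrt\tau\ \text{for all }t\big\}\ge e^{-nq^2/2-Cnq_*^3},$$

*where $C$ depends only on $K$, $c_0$ and $C_0$.*

*Proof.* Let $E_u$ be the event in question with $\tau$ in place of $C\sqrt\tau$. Put

$$L_u=\prod_i(1+qu_ix_{j,i}),\qquad f(u)=\int_{E_u}L_u\,d\mathbb Q.$$

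For a fixed sequence, $L_u$ is the density of a product law for $u$ with mean $qx_j$. Under that law $E_u$ holds with probability $1-o(1)$. Hence $\mathbf E_Uf\ge c_0/2$. The bound on the marginal gives $f\le e^{C_0n\tau}$. So the set $\mathcal U=\{f\ge c_0/4\}$ has measure at least $e^{-Cn\tau}$.

On $E_u$ we have $\log L_u=nq^2/2+O(nq_*^3)$. Thus $\mathbb Q(E_u)\ge e^{-nq^2/2-Cnq_*^3}$ for $u\in\mathcal U$.

By the bounded differences inequality (McDiarmid, 1989), all but an $o(1)$ fraction of $\mathbb B^n$ lies within Hamming distance $Cn\sqrt\tau$ of $\mathcal U$. Moving $u$ by this distance changes each overlap by $O(\sqrt\tau)$. ■

## REFERENCES

BEN AROUS, G., GHEISSARI, R., AND JAGANNATH, A. (2020), Algorithmic thresholds for tensor PCA, *Ann. Probab.* **48**, 2052–2087.

BURSHTEIN, D. (1998), Long-term attraction in higher order neural networks, *IEEE Trans. Neural Networks* **9**, 42–50.

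CHATTERJEE, S. (2006), A generalization of the Lindeberg principle, *Ann. Probab.* **34**, 2061–2076.

DIACONIS, P., AND SALOFF-COSTE, L. (1996), Logarithmic Sobolev inequalities for finite Markov chains, *Ann. Appl. Probab.* **6**, 695–750.

FREIDLIN, M. I., AND WENTZELL, A. D. (1984), "Random Perturbations of Dynamical Systems," Springer, New York.

GARDNER, E. (1987), Multiconnected neural network models, *J. Phys. A* **20**, 3453–3464.

GOLES, E., AND OLIVOS, J. (1980), Periodic behaviour of generalized threshold functions, *Discrete Math.* **30**, 187–189.

GROSS, L. (1975), Logarithmic Sobolev inequalities, *Amer. J. Math.* **97**, 1061–1083.

KROTOV, D., AND HOPFIELD, J. J. (2016), Dense associative memory for pattern recognition, *in* "Advances in Neural Information Processing Systems," Vol. 29.

MCDIARMID, C. (1989), On the method of bounded differences, *in* "Surveys in Combinatorics," pp. 148–188, Cambridge Univ. Press, Cambridge.

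MIMURA, K., TAKEUCHI, J., SUMIKAWA, Y., KABASHIMA, Y., AND COOLEN, A. C. C. (2025), Dynamical properties of dense associative memory, arXiv:2506.00851.

MOSSEL, E., O'DONNELL, R., REGEV, O., STEIF, J. E., AND SUDAKOV, B. (2006), Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality, *Israel J. Math.* **154**, 299–336.

NEWMAN, C. M. (1988), Memory capacity in neural network models: Rigorous lower bounds, *Neural Networks* **1**, 223–238.

PARISI, G. (1986), Asymmetric neural networks and the process of learning, *J. Phys. A* **19**, L675–L680.

PRÉKOPA, A. (1973), On logarithmic concave measures and functions, *Acta Sci. Math. (Szeged)* **34**, 335–343.

SUMIKAWA, Y., AND KABASHIMA, Y. (2026), Testing the role of diagonal interactions in high-order Hopfield models via dynamical mean-field theory, arXiv:2604.03115.

VENKATESH, S. S., AND BALDI, P. (1991), Programmed interactions in higher-order neural networks: The outer-product algorithm, *J. Complexity* **7**, 443–479.

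WU, Y., AND ZHOU, K. (2024), Sharp analysis of power iteration for tensor PCA, *J. Mach. Learn. Res.* **25**; arXiv:2401.01047.
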